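# Unbiased Estimation of Higher Moments of Randomization Distributions under Generalized Additivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mukerjee, Dasgupta and Rubin showed that conditions much milder than strict additivity permit unbiased estimation of the sampling variance of a treatment contrast estimator. This article asks how many further moments such conditions make estimable. Suppose that average treatment effects agree across $H$ independently randomized groups of equal size, and that the contrast involves $t$ treatments. Under a positivity condition on the assignment probabilities, the $r$th central moment has an unbiased estimator if and only if $r\le\max(H,2H-t+1)$ or $(H,r)=(2,4)$. Two equally likely treatments form an exception: then all moments are estimable if $H$ is even, while the first failure is at order $2^H$ if $H$ is odd. Complete randomization is also treated. There, every generalized additivity condition yields the third moment of a two-treatment comparison. With two treatments, $n$ of $N$ units treated and strictly additive effects, the whole distribution is estimable if $N$ divides $n^2$, and otherwise the first failure is at order $\binom Nn$.

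## 1 Introduction

The question of which features of a distribution admit unbiased estimators is an old one. Halmos (1946) showed that $H$ independent observations from an unrestricted distribution allow unbiased estimation of the $r$th power of its mean exactly when $r\le H$. In finite population sampling, Tukey (1950) developed unbiased estimators of higher moments, and Mahalanobis (1946) and McCarthy (1969) used replicated subsamples to assess sampling error. Randomized experiments present an obstacle already at the second moment. As Neyman (1923) observed, the sampling variance involves products of potential outcomes of the same unit, and these are never observed together.

Strict additivity of treatment effects removes this obstacle. Mukerjee, Dasgupta and Rubin (2016), hereafter MDR, found a class of milder *generalized additivity* (GA) conditions that also remove it. One of these merely asks that two halves of the population have the same average effects. The theory for the variance has since been developed for unbalanced split-plot designs (Mukerjee and Dasgupta, 2019), finely stratified designs (Bai et al., 2026) and general designs (Harshaw, Middleton and Sävje, 2021; Chattopadhyay and Imbens, 2024; Klosin and Roth, 2026). Recent work on higher moments concerns other objects, such as multilevel models (Ben-Moshe and Genesove, 2026) or the distribution of unit-level effects (Hashimoto, Kawakami and Tian, 2026). We know of no study of what a GA condition reveals about the randomization distribution beyond its variance.

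This article answers that question exactly for additivity between $H$ groups. The groups supply $H$ unbiased estimators of the same contrast, so Halmos's theorem suggests that $H$ moments should be estimable. This is the right count for contrasts involving many treatments. When few treatments are involved, the count is nearly twice as large, and with two equally likely treatments it is exponential in $H$ or infinite. We also give results for arbitrary GA conditions and for strict additivity. The impossibility statements are not restricted to polynomial estimators.

Section 2 introduces the notation and a duality lemma. Section 3 gives the main result. Section 4 considers arbitrary GA conditions, including the exceptional case of equal probabilities, and Section 5 considers strict additivity. Section 6 contains a discussion. Proofs are in the Appendix.

## 2 Potential outcomes, generalized additivity and estimable moments

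Let $Y=(Y_i(z))$ be the table of potential outcomes of units $i=1,\dots,N$ under treatments $z\in Z$. Let $g=(g(z))$ be a nonzero vector with sum zero, and let $t\ge2$ be the number of its nonzero entries. The unit-level contrasts are $\tau_i=\sum_zg(z)Y_i(z)$, and the estimand is their mean $\bar\tau$.

An assignment $T$ gives each unit one treatment and has known probability $p(T)$. We allow a treatment to receive no unit, so that independent assignment of units is included. Let $W_i(z)$ indicate that unit $i$ receives $z$, and assume $\pi_i(z)=EW_i(z)>0$. The Horvitz–Thompson estimator and its central moments are
$$
\hat\tau=\frac1N\sum_ix_i,\qquad x_i=\sum_z\frac{W_i(z)g(z)Y_i(z)}{\pi_i(z)},\qquad \mu_r=E(\hat\tau-\bar\tau)^r .
$$

Following MDR, let $\mathbb Q$ be the class of positive semidefinite matrices of order $N$ with zero row sums and diagonal entries $1/N^2$. The GA condition for $Q\in\mathbb Q$ is
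$$
Q\{Y(z)-Y(z^*)\}=0,\qquad z,z^*\in Z, \tag{1}
$$
where $Y(z)$ is a column of $Y$. Let $\mathcal V$ be the space of tables satisfying (1). Three of MDR's examples will be used.

* $Q_{\rm strict}$ has rank $N-1$, and (1) is strict additivity.
* $Q_{\text{whole-plot}}$ is based on a partition of the units into $H\ge2$ groups $\Omega_1,\dots,\Omega_H$ of size $N_0$. Its range consists of the vectors that are constant on groups and sum to zero. Condition (1) says that the group means have differences $\bar Y_h(z)-\bar Y_h(z^*)$ that do not depend on $h$. We call this *between-group additivity*. It was introduced for split-plot designs by Zhao et al. (2018).
* $Q_{\rm half}$ is the case $H=2$.

**Definition 1.** An *estimator* specifies, for each $T$, a locally integrable function of the $N$ observed outcomes. A function of $Y$ is *estimable* if it equals the expectation of some estimator for every $Y\in\mathcal V$.

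**Definition 2.** An assignment mechanism is *$r$-measurable* if any $r$ or fewer distinct units receive any prescribed treatments with positive probability. A monomial in the $Y_i(z)$ is *coherent* if no unit occurs in it under two treatments. A polynomial is coherent if all its monomials are.

Independent assignment is $r$-measurable for every $r$. Complete or stratified randomization is $r$-measurable if each treatment has at least $r$ replications in each stratum. Under an $r$-measurable mechanism, inverse probability weighting gives an unbiased estimator of each coherent monomial of degree at most $r$. Hence $\mu_r$ is estimable whenever it agrees on $\mathcal V$ with a coherent polynomial of degree $r$.

Call a linear form on $\mathcal V$ *observable* if it is a linear combination of the outcomes observed under a single $T$ with $p(T)>0$. Write $\ell_T$ for the linear form $\hat\tau-\bar\tau$ under assignment $T$. The following duality is standard in the theory of ridge functions (Diaconis and Shahshahani, 1984; Lin and Pinkus, 1993).

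**Lemma 1.**

(a) *Let $\mathcal L$ be a set of linear forms on a finite-dimensional real space $\mathcal U$. If no nonzero homogeneous polynomial of degree $r$ on the dual space $\mathcal U^*$ vanishes on $\mathcal L$, then the powers $\ell^r$, $\ell\in\mathcal L$, span the homogeneous polynomials of degree $r$ on $\mathcal U$.*

(b) *Let $P$ be a homogeneous polynomial of degree $r$ on $\mathcal V^*$ that vanishes at every observable form. If $EP(\ell_T)\ne0$, then $\mu_r$ is not estimable.*

## 3 The moments that are estimable under between-group additivity

Define
$$
R(H,t)=\max(H,\;2H-t+1).
$$

**Theorem 1.** *Assume between-group additivity with $H\ge2$ and $N_0\ge2$. Let $r\ge2$, and let the assignment mechanism be $r$-measurable.*

1. *Suppose that the groups are randomized independently, or that $p(T)$ is invariant under permutations of units within groups. If $r\le R(H,t)$, then $\mu_r$ is estimable.*

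2. *Suppose that the groups are randomized independently. Suppose also that either $|Z|\ge3$ or every group contains a unit with unequal assignment probabilities. Then $\mu_r$ is estimable if and only if*
$$
r\le R(H,t)\qquad\text{or}\qquad(H,r)=(2,4).
$$

3. *Consider complete randomization with fixed allocation fractions other than $(1/2,1/2)$. Fix $g$, $H$ and $r>R(H,t)$. If $(H,r)\ne(2,4)$, then for all sufficiently large $N$, $\mu_r$ is not estimable. If $(H,r)=(2,4)$ and $|Z|=2$, then $\mu_r$ is not estimable for any $N$.*

Part 2 covers independent assignment with arbitrary unit-specific probabilities, as well as stratified assignment with the groups as strata. Table 1 shows some values. Its last row is the case excluded from Part 2, which is settled in Section 4.2.

*Table 1. Order up to which all moments are estimable. With two independently randomized groups, $\mu_4$ is estimable in addition.*

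| | $H=2$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $t\ge8$ | 2 | 3 | 4 | 5 | 6 | 7 |
| $t=4$ | 2 | 3 | 5 | 7 | 9 | 11 |
| $t=3$ | 2 | 4 | 6 | 8 | 10 | 12 |
| $t=2$ | 3 | 5 | 7 | 9 | 11 | 13 |
| Two treatments, all probabilities $1/2$ | all | 7 | all | 31 | all | 127 |

**Remark 1.** The gain over Halmos's count arises because a group can contribute more than one power of $\bar\tau$. Take $\tau_i=Y_i(1)-Y_i(0)$, and write $a_h=\bar Y_h(1)$ and $b_h=\bar Y_h(0)$. If $a_1-b_1=a_2-b_2=\bar\tau$, then
$$
2\bar\tau^3=(a_1-b_2)^3+(a_2-b_1)^3-6a_1(a_1-a_2)^2+6b_1(b_1-b_2)^2 .
$$
Each term involves only one treatment per group. Thus two groups suffice to estimate a cube.

The general form of this identity is the next lemma. Call a $j\times t$ array $(y_h(z))$ *additive* if each entry is the sum of a row term and a column term.

**Lemma 2.** *Let $j\ge1$ and $t\ge2$. On the space of additive $j\times t$ arrays, every homogeneous polynomial of degree at most $R(j,t)$ is a linear combination of monomials $\prod_hy_h(z_h)^{n_h}$ of the same degree. If $t=2$, this holds up to degree $2^j-1$.*

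**Remark 2.** When $\mu_r$ is expanded, a group is unavailable for estimating powers of $\bar\tau$ only if it already occurs to degree at least two. Lemma 2, applied to the remaining groups, then gives Part 1. The converse uses an explicit polynomial $P$ in Lemma 1(b). Its expectation contains a Laguerre polynomial evaluated at $H$, and the only zero among the relevant values produces the exception $(H,r)=(2,4)$.

## 4 Arbitrary generalized additivity conditions

In this section $t=2$. We label the two treatments in the contrast 1 and 0, and take $\tau_i=Y_i(1)-Y_i(0)$. Write $m_i=Y_i(1)+Y_i(0)$, $W_i=W_i(1)$ and $\pi_i=\pi_i(1)$.

### 4.1 The third moment

The class $\mathbb Q$ was designed for the variance, but it yields the third moment as well.

**Theorem 2.** *Let $t=2$. Suppose that the units are assigned independently, or by complete randomization with at least three replications of each treatment. Then $\mu_3$ is estimable for every $Q\in\mathbb Q$.*

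For independent assignment with $|Z|=2$, an unbiased estimator is
$$
\hat\mu_3=\frac1{N^3}\sum_i(1-2\pi_i)\,x_i^2\,\bigl\{3N^2(2W_i-1)(Qx)_i-2(W_i-\pi_i)x_i\bigr\}. \tag{2}
$$

**Remark 3.** Theorem 2 extends neither to contrasts among three treatments nor to the fourth moment. By Parts 2 and 3 of Theorem 1, respectively, $Q_{\rm half}$ gives counterexamples.

### 4.2 Two equally likely treatments

**Theorem 3.** *Let $|Z|=2$ and $\pi_i=1/2$ for all $i$. Let $Q\in\mathbb Q$ have rank $k$.*

1. *Suppose that the range of $Q$ contains some $s\in\{-1,1\}^N$. Then, for every $r$, $\mu_r$ is estimable under any $r$-measurable mechanism. Under independent assignment, the statistic $s'x/N$ has exactly the distribution of $\hat\tau-\bar\tau$.*

2. *If the range of $Q$ contains no such vector, then no moment of even order $r\ge2^{k+1}$ is estimable.*

3. *Under between-group additivity and an $r$-measurable mechanism, $\mu_r$ is estimable if $r<2^H$.*

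**Remark 4.** The matrix $Q_{\text{whole-plot}}$ has rank $H-1$, and its range contains a sign vector exactly when $H$ is even. This gives the last row of Table 1 and shows that the bound in Part 2 is attained.

A sign vector in the range of $Q$ has sum zero, and so divides the population into halves with equal average effects. Thus, under independent assignment with equal probabilities, a GA condition makes all moments estimable if and only if it implies the condition of $Q_{\rm half}$ for some division into halves.

## 5 Does strict additivity give all moments?

Under strict additivity, no condition on joint assignment probabilities is needed.

**Theorem 4.** *Let $|Z|=2$ and $Q=Q_{\rm strict}$.*

1. *If $L$ assignments have positive probability, then every polynomial in $Y$ of degree less than $L$ is estimable. In particular, $\mu_r$ is estimable for $r<L$.*

2. *Consider complete randomization with $n$ treated units, so that $L=\binom Nn$. If $N$ divides $n^2$, then $Ef(\hat\tau-\bar\tau)$ is estimable for every locally bounded Borel function $f$. Otherwise, $\mu_L$ is not estimable.*

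The construction for the divisible case is the substitution device that Chattopadhyay and Imbens (2024) use for the variance. The theorem locates the first failure when no substitute exists. For example, with 6 of 12 units treated, the distribution function of $\hat\tau-\bar\tau$ is estimable. With 5 of 10 treated, the first 251 moments are estimable and the 252nd is not.

## 6 Discussion

All GA conditions make the variance estimable under a 2-measurable mechanism, but they differ widely in what else they provide. For between-group additivity, the number of estimable moments depends on the number of groups, on the number of treatments in the contrast and, in one case, on parity.

Our results concern existence. We do not claim that the estimators are efficient, or that they remain conservative when (1) fails. The exact count for an arbitrary $Q\in\mathbb Q$ is not determined here. Neither is the count for split-plot assignment, which is not 2-measurable.

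## Appendix

**Proof of Lemma 1.**

A homogeneous polynomial $P$ of degree $r$ on $\mathcal U^*$ defines a constant-coefficient differential operator $P(\partial)$ on $\mathcal U$, with $P(\partial)\ell^r=r!\,P(\ell)$. The pairing $(P,f)\mapsto P(\partial)f$ between homogeneous polynomials of degree $r$ is nondegenerate. This gives (a).

For (b), fix $T$ with $p(T)>0$, and let $K_T$ be the space of tables in $\mathcal V$ whose outcomes observed under $T$ are all zero. The forms observable under $T$ are those that vanish on $K_T$. Since $P$ vanishes on this subspace of $\mathcal V^*$, it lies in the ideal generated by the functions $\ell\mapsto\ell(v)$, $v\in K_T$. Thus $P(\partial)$ is a sum of operators, each containing a derivative along $K_T$.

The value of an estimator under $T$ is constant along $K_T$. It is locally integrable on $\mathcal V$, because the map from $\mathcal V$ to the observed outcomes is onto $\mathbb R^N$. Hence $P(\partial)$ annihilates it in the sense of distributions. If $\mu_r$ is estimable, averaging over $T$ gives $0=P(\partial)\mu_r=r!\,EP(\ell_T)$. ∎

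To apply (b), we represent the form $\sum_{i,z}\alpha_{iz}Y_i(z)$ by the array $\alpha$ with rows $\alpha_i$. By (1), two arrays represent the same form on $\mathcal V$ exactly when their difference has zero row sums and has every column in the range of $Q$. Polynomials on $\mathcal V^*$ are therefore the polynomials in $\alpha$ that are unchanged by adding such arrays. We call these *invariant*. Every observable form has a representative with at most one nonzero entry per row. By homogeneity, we may evaluate $P$ at $N\ell_T$ in place of $\ell_T$.

**Proof of Lemma 2.**

Let $j\ge0$, and let $\lambda_1,\dots,\lambda_j$ be real numbers whose $2^j$ subset sums $\lambda(S)$ are distinct. Let $e_z$ denote the coordinate vectors of $\mathbb R^t$. Consider a nonzero polynomial $f$ on the affine space $\{u\in\mathbb R^t:\sum_zu_z=\sum_h\lambda_h\}$ that vanishes at all points $\sum_h\lambda_he_{z_h}$. We claim that
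$$
\deg f\ge\max(j+1,\;2j-t+2),\qquad\text{and}\qquad \deg f\ge2^j\ \text{ if }t=2. \tag{3}
$$

If $t=2$, there are $2^j$ distinct points on a line, and $2^j\ge\max(j+1,2j)$. For $t\ge3$, we use induction on $t$ and consider the parallel hyperplanes $u_t=\lambda(S)$. If $f$ vanishes identically on all of them, then $\deg f\ge2^j$, which suffices.

Otherwise, choose $S$ of least size $l$ such that $f$ does not vanish identically on its hyperplane. Divide $f$ by the $B=\sum_{a<l}\binom ja$ linear factors belonging to the smaller subsets, and restrict the quotient to the hyperplane of $S$. The result is nonzero and satisfies the hypothesis of the claim with $j-l$ numbers and $t-1$ coordinates. Since $\binom ja\ge2$ for $1\le a\le j-1$, we have $B\ge\max(l,2l-1)$. Therefore
$$
\deg f\ge B+\max\{j-l+1,\;2(j-l)-t+3\}\ge\max(j+1,\;2j-t+2),
$$
which proves (3).

Now let $j\ge1$. Linear forms on additive arrays correspond, through the row and column sums of their coefficients, to pairs $(\lambda,u)$ with $\sum\lambda_h=\sum u_z$. The form $\sum_h\lambda_hy_h(z_h)$ corresponds to $(\lambda,\sum_h\lambda_he_{z_h})$. If a nonzero polynomial $P$ vanishes at all these forms, choose $\lambda$ with distinct subset sums and with $P(\lambda,\cdot)\not\equiv0$. By (3), $\deg P>R(j,t)$, and $\deg P\ge2^j$ if $t=2$. Lemma 1(a) and the multinomial expansion complete the proof. ∎

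**Proof of Theorem 1, Part 1.**

Only the $t$ treatments with $g(z)\ne0$ occur in $\mu_r$. We first show that $\mu_r$ is a linear combination of products
$$
\bar\tau^{\,n_0}f_1\cdots f_H,\qquad n_0+n_1+\dots+n_H=r, \tag{4}
$$
where $f_h$ is a coherent homogeneous polynomial of degree $n_h$ in the outcomes of $\Omega_h$, and $f_h$ is a linear combination of the means $\bar Y_h(z)$ if $n_h=1$.

For independent groups, write $\hat\tau=H^{-1}\sum_h\hat\tau_h$, where $\hat\tau_h$ is the mean of the $x_i$ in $\Omega_h$. Expanding $\mu_r$ gives (4) with $f_h=E\hat\tau_h^{n_h}$. For a permutation-invariant mechanism, each $E\hat\tau^{\,n}$ is coherent and invariant under permutations within groups. Averaging each of its monomials over these permutations gives products of the required kind.

In a product (4), let $S=\{h:n_h\le1\}$ and $j=|S|$. Since $r\le R(H,t)<2H$, we have $j\ge1$. On $\mathcal V$, the means of the groups in $S$ form an additive $j\times t$ array. The factor $\bar\tau^{\,n_0}\prod_{h\in S}f_h$ is a homogeneous polynomial in this array, of degree at most
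$$
r-2(H-j)\le\max(2j-H,\;2j-t+1)\le R(j,t).
$$
By Lemma 2, it is a combination of products $\prod_{h\in S}\bar Y_h(z_h)^{a_h}$, each of which is coherent. Multiplication by the remaining $f_h$ preserves coherence, because they involve other units. Hence $\mu_r$ is estimable. ∎

**Proof of Theorem 1, Part 2.**

For $(H,r)=(2,4)$, the errors $\hat\tau_1-\bar\tau$ and $\hat\tau_2-\bar\tau$ are independent with mean zero. Their sum and difference therefore have the same fourth moment, and $(\hat\tau_1-\hat\tau_2)^4/16$ is unbiased for $\mu_4$. In view of Part 1, it remains to prove impossibility in all other cases with $r>R(H,t)$.

*Step 1: an identity for two units.* Let $w,\tilde w\in\mathbb R^Z$ each have at most one nonzero entry. Let $\nu,\tilde\nu$ be their sums, and put
$$
\Delta=w-\tilde w,\qquad c(\Delta)=2\sum_z\Delta_z^2-\Bigl(\sum_z\Delta_z\Bigr)^2 .
$$
If $w=\nu e_y$ and $\tilde w=\tilde\nu e_{y^*}$, then
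$$
c(\Delta)=(\nu-\tilde\nu)^2\ \text{ if }y=y^*,\qquad c(\Delta)=(\nu+\tilde\nu)^2\ \text{ if }y\ne y^*. \tag{5}
$$
Substitution in these two cases gives, for every $z$,
$$
c(\Delta)\,w_z=\Delta_z\Bigl\{\Delta_z(\Delta_z+\tilde\nu)+\sum_{z^*\ne z}\Delta_{z^*}(\Delta_{z^*}-\nu)\Bigr\}. \tag{6}
$$
Also $w_zw_{z^*}=0$ for $z\ne z^*$, and $w_z^2=\nu w_z$. Consequently, $c(\Delta)$ times any monomial of degree $a$ in $w$ equals a homogeneous polynomial of degree $a+2$ in $(\Delta,\nu,\tilde\nu)$.

*Step 2: construction of $P$.* Choose distinct units $i_h,i_h^*$ in each group. If $|Z|=2$, let $i_h$ have unequal assignment probabilities. The quantities
$$
\sigma=\sum_h\alpha_{i_h},\qquad\Delta_h=\alpha_{i_h}-\alpha_{i_h^*},
$$
and all row sums of $\alpha$ are invariant.

Fix $j$ with $0\le j\le\min(t-1,H)$, and a set $Z_0$ of $j+1$ treatments with $g(z)\ne0$. Consider arrays with rows $\alpha_i=w_i+\beta$, where each $w_i$ has at most one nonzero entry and $\beta$ has sum zero. For such arrays, $\Delta_h=w_{i_h}-w_{i_h^*}$, and $\alpha_i$ and $w_i$ have the same sum. Define
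$$
F=\prod_{h>j}c(\Delta_h)\prod_{z\in Z_0}\Bigl(\sigma_z-\sum_{h>j}w_{i_h,z}\Bigr)
=\prod_{h>j}c(\Delta_h)\prod_{z\in Z_0}\Bigl(\sum_{h\le j}w_{i_h,z}+H\beta_z\Bigr). \tag{7}
$$
Expand the first expression, and apply Step 1 in each group $h>j$. This eliminates the $w$'s. It produces an invariant homogeneous polynomial $P$, of degree $2H+1-j$, that equals $F$ on all these arrays.

An observable form has a representative with $\beta=0$. Since $\sum_{h\le j}w_{i_h}$ has at most $j$ nonzero entries and $|Z_0|=j+1$, the last product in (7) is then zero. Hence $P$ vanishes at every observable form.

When $j=0$, the last product has a single factor, which may be raised to any positive integer power with the same conclusions. We thus obtain a polynomial $P$ of every degree
$$
r\ge2H+1-\min(t-1,H)=R(H,t)+1.
$$

*Step 3: the expectation.* The form $N\ell_T$ is represented by $\beta=-g$ and $w_{iz}=W_i(z)\gamma_i(z)$, where $\gamma_i(z)=g(z)/\pi_i(z)$. Therefore
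$$
P(N\ell_T)=\prod_{h>j}c(\Delta_h)\prod_{z\in Z_0}g(z)(X_z-H),\qquad X_z=\sum_{h\le j}\frac{W_{i_h}(z)}{\pi_{i_h}(z)}. \tag{8}
$$
For $j=0$, the last product, or any power of it, is a nonzero constant.

By (5), $c(\Delta_h)\ge0$. Suppose it vanished with probability one. Then 2-measurability would give $\gamma_{i_h}=\gamma_{i_h^*}$ and $\gamma_{i_h}(z)=-\gamma_{i_h}(z^*)$ for all $z\ne z^*$. For $|Z|\ge3$ this forces $g=0$, and for $|Z|=2$ it forces $\pi_{i_h}(z)=1/2$. Both are excluded, so $Ec(\Delta_h)>0$.

By independence, it remains to examine $E\prod_{z\in Z_0}(X_z-H)$. A unit cannot receive two treatments. Thus a product of $l$ distinct $X_z$ has expectation $j!/(j-l)!$ for $l\le j$, and zero for $l=j+1$. It follows that
$$
E\prod_{z\in Z_0}(X_z-H)=\sum_{l=0}^j\binom{j+1}l\frac{j!}{(j-l)!}(-H)^{j+1-l}=-H\,(j+1)!\,\Lambda_j(H),
$$
where
$$
\Lambda_j(H)=1+\sum_{a=1}^j\binom ja\frac{(-H)^a}{(a+1)!}
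$$
is a multiple of the Laguerre polynomial $L_j^{(1)}(H)$.

If $H\ge3$, let $q$ be an odd prime dividing $H$ if there is one. Otherwise $4$ divides $H$, and we take $q=2$. By Legendre's formula, the exponent of $q$ in $(a+1)!$ is at most $a/(q-1)$, which is smaller than its exponent in $H^a$. Every term with $a\ge1$ therefore has positive $q$-adic valuation, and $\Lambda_j(H)\ne0$.

If $H=2$, then $j\le2$, and $\Lambda_0(2)=1$, $\Lambda_1(2)=0$, $\Lambda_2(2)=-1/3$. The only zero corresponds to $r=4$. Lemma 1(b) completes the proof. ∎

**Proof of Theorem 1, Part 3.**

Steps 1 and 2 and equation (8) do not use independence. With the allocation fractions fixed, (8) is a function of the treatments of at most $2H$ units, and this function does not depend on $N$. As $N\to\infty$, the joint distribution of these treatments converges to that under independent assignment. For $(H,r)\ne(2,4)$, the expectation of (8) thus has a nonzero limit, and Lemma 1(b) applies for large $N$.

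Now let $(H,r)=(2,4)$, so that $j=1$, and let the two fractions be $\pi$ and $1-\pi$. By (5), $c(\Delta_2)$ is a positive constant when $i_2$ and $i_2^*$ receive different treatments, and is zero otherwise. Given different treatments, the conditional means of $X_1$ and $X_0$ are $(N-1/\pi)/(N-2)$ and $\{N-1/(1-\pi)\}/(N-2)$. Since $X_1X_0=0$, the conditional mean of $(X_1-2)(X_0-2)$ is
$$
\frac2{N-2}\Bigl(\frac1\pi+\frac1{1-\pi}-4\Bigr)>0 .
$$
Lemma 1(b) again applies. ∎

**Proof of Theorem 2.**

Let $\mathcal C$ be the space of cubic forms that agree on $\mathcal V$ with a coherent cubic form. Write $N^2Q=(\rho_{ij})$, so that $\rho_{ii}=1$ and $|\rho_{ij}|\le1$. Condition (1) gives
$$
\tau_i=-\sum_{l\ne i}\rho_{il}\tau_l. \tag{9}
$$
Hence $Y_i(z)^2\tau_i\in\mathcal C$ for $z=0,1$. Together with the $Y_i(z)^3$, these span all cubic forms in $Y_i(1),Y_i(0)$. Under independent assignment, $\mu_3=N^{-3}\sum_iE(x_i-\tau_i)^3$ is a sum of such single-unit forms, and so is estimable.

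To verify (2), let $u$ and $v$ be the values of $x_i$ under treatments 1 and 0. By (9), $E\{N^2(Qx)_i\mid W_i\}=x_i-\tau_i$. The $i$th summand in (2) thus has expectation
$$
\pi_i(1-\pi_i)(1-2\pi_i)\{3(u^2+v^2)(u-v)-2(u^3-v^3)\}=\pi_i(1-\pi_i)(1-2\pi_i)(u-v)^3,
$$
which is $E(x_i-\tau_i)^3$.

Under complete randomization, $\mu_3$ is a cubic form in the pairs $(m_i,\tau_i)$ that is symmetric in the units. Terms involving three distinct units are coherent, as are $m_i\tau_i$ and $m_i^2+\tau_i^2$. It therefore suffices to show that $\mathcal C$ contains each $\tau_i^2m_j$ with $i\ne j$, and the sum $\sum_{i\ne j}\tau_i^2\tau_j$.

For $\tau_i^2m_j$, apply (9) to one factor $\tau_i$ and use the coherence of $m_j\tau_j$. For the sum, divide the ordered pairs into three classes.

* If $|\rho_{ij}|<1$, the equations (9) for $i$ and $j$ express $\tau_i$ through units other than $i$ and $j$. Hence $\tau_i^2\tau_j\in\mathcal C$.
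* If $\rho_{ij}=1$, then (9) expresses $\tau_i+\tau_j$ through the other units. Hence $\tau_i^2\tau_j+\tau_j^2\tau_i\in\mathcal C$.
* The sum over pairs with $\rho_{ij}=-1$ now lies in $\mathcal C$, because (9) gives $\sum_i\tau_i^3+\sum_{i\ne j}\rho_{ij}\tau_i^2\tau_j=0$. ∎

**Proof of Theorem 3.**

Put $\epsilon_i=2W_i-1$. Then $x_i=\tau_i+\epsilon_im_i$ and $N\ell_T=\sum_i\epsilon_im_i$. Each of $\epsilon_im_i\pm\tau_i$ is a multiple of a single potential outcome.

*Part 1.* On $\mathcal V$ we have $\sum_is_i\tau_i=0$, so $N\ell_T=\sum_i(\epsilon_im_i+s_i\tau_i)$. Every power of the last expression is coherent, and hence $\mu_r$ is estimable. Also $s'x=\sum_is_i\epsilon_im_i$. Under independent assignment, $(s_i\epsilon_i)$ has the same distribution as $(\epsilon_i)$.

*Part 2.* Choose a set $B$ of $k$ units whose coordinates parametrize the range of $Q$. Then every $b$ in that range satisfies $b_i=\phi_i(b_B)$, for fixed linear forms $\phi_i$. By hypothesis, the vector $(\phi_i(s)^2-1)_{i\le N}$ is nonzero for each $s\in\{-1,1\}^B$. We can therefore choose real numbers $\omega_i$ such that
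$$
\sum_i\omega_i\{\phi_i(s)^2-1\}\ne0\qquad\text{for all }s\in\{-1,1\}^B. \tag{10}
$$
Put $\theta_{i1}=\alpha_{i1}$ and $\theta_{i0}=-\alpha_{i0}$. For $\zeta\in\{0,1\}^B$, put $\theta_\zeta=(\theta_{i\zeta_i})_{i\in B}$. Define
$$
P=\prod_{\zeta\in\{0,1\}^B}\ \sum_i\omega_i\{\phi_i(\theta_\zeta)-\theta_{i1}\}\{\phi_i(\theta_\zeta)-\theta_{i0}\}.
$$
This polynomial is homogeneous of degree $2^{k+1}$. It is invariant, because a change of representative adds $b_i$ to both $\theta_{i1}$ and $\theta_{i0}$, with $b$ in the range of $Q$.

An observable form has a representative with $\theta_{i1}\theta_{i0}=0$ for all $i$. Some $\theta_\zeta$ is then zero, and the corresponding factor of $P$ vanishes. At $N\ell_T$ we have $\{\theta_{i1},\theta_{i0}\}=\{-1,1\}$ for every $i$. Thus $P(N\ell_T)$ is the product of the numbers in (10), a nonzero constant.

For larger even degrees, multiply $P$ by a power of $(\alpha_{11}+\alpha_{10})^2$, which is invariant and equals 4 at every $N\ell_T$. Lemma 1(b) gives the result.

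*Part 3.* Fix $T$, and put $y_h(\pm)=N_0^{-1}\sum_{i\in\Omega_h}(\epsilon_im_i\pm\tau_i)$. On $\mathcal V$ we have $y_h(+)-y_h(-)=2\bar\tau$, so this $H\times2$ array is additive. The form $\ell_T$ is the mean of its entries. By Lemma 2, for $r<2^H$ the power $\ell_T^r$ is a combination of monomials that use only one entry from each row. Such monomials are coherent polynomials in $Y$. Averaging over $T$ completes the proof. ∎

**Proof of Theorem 4.**

Take $\tau_i=Y_i(1)-Y_i(0)$, and use $(Y(0),\bar\tau)$ as coordinates on $\mathcal V$. Let $W^T$ be the vector of treatment indicators under $T$. The space $K_T$ from the proof of Lemma 1 is the line spanned by $v_T=(-W^T,1)$. The observable forms thus make up $L$ distinct hyperplanes of $\mathcal V^*$. No nonzero polynomial of degree less than $L$ vanishes on all of them. Powers of observable forms are estimable by inverse probability weighting, so Part 1 follows from Lemma 1(a).

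Under complete randomization, $\ell_T$ is the difference between the means of $Y(0)$ over the two arms of $T$. If the treated sets of $T$ and $T^*$ share $o$ units, then
$$
\ell_T(v_{T^*})=\frac{n-o}{N-n}-\frac on=\frac{n^2-No}{n(N-n)}. \tag{11}
$$

Suppose that $N$ does not divide $n^2$. The polynomial $P(\ell)=\prod_{T^*}\ell(v_{T^*})$ has degree $L$ and vanishes at every observable form. By (11), $P(\ell_T)\ne0$, and by symmetry its value is the same for every $T$. Lemma 1(b) shows that $\mu_L$ is not estimable.

Suppose that $N$ divides $n^2$. The overlap $o=n^2/N$ is attainable, since it lies between $\max(0,2n-N)$ and $n$. Given the realized assignment $T^*$, let $T$ be uniform among the assignments having this overlap with $T^*$. By (11), $\ell_T$ is observable under $T^*$. By symmetry, $T$ is marginally uniform. The average of $f(\ell_T)$ over these $T$ is therefore unbiased for $Ef(\hat\tau-\bar\tau)$. ∎
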